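\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{\large\bf A sharp sample size threshold for sustained effects of intermittent treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patients on long-term medication leave gaps between prescriptions, while the clinical question usually concerns survival under uninterrupted treatment. Structural failure time models connect the two through a parametric assumption. We determine how many patients are needed if one assumes instead that treatment has no legacy effect on a patient's own hazard. Frailty, effect heterogeneity and the covariate process are unrestricted, except that hazards are at most of order $1/\tau$, where $\tau$ is the length of follow-up. We assume no unmeasured confounding and known refill intensities in a fixed compact set of positive values. As $\tau$ grows with the supply lengths fixed, survival under sustained treatment can be estimated uniformly consistently from $e^{r\tau}$ patients if $r>\gamma$, and cannot if $r<\gamma$. The constant $\gamma$ is explicit and depends only on the supply lengths and the range of the intensities. Below the threshold, even the sign of the effect cannot be determined in the worst case. For a single treatment, the threshold is unchanged when all patients share a known hazard ratio different from one. The results allow switching between treatments and extend to short-lived legacy effects and to ignorable censoring with bounded cumulative hazard.
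\end{abstract}

\section{Introduction}
In a longitudinal study, covariates may both respond to earlier treatment and guide later treatment. The g-formula \citep{robins86}, marginal structural models \citep{robins00} and structural failure time models \citep{robins92} all address this time-dependent confounding. Nonparametric use of the first two requires patients who follow the regime of interest, and such patients typically become exponentially rare as follow-up lengthens. The third approach avoids this requirement by specifying how treatment changes the failure time.

The difficulty is acute in dispensation records. Each supply lasts a fixed time, the next one is collected after a random gap, and possibly nobody is treated without interruption. \citet{wang24} extended the continuous-time structural failure time model (ctSFTM) of \citet{yang20} to such data. They single out two features of the model: the effect is constant over time, and it ends when treatment stops. They defend the second for drugs with a short half-life and note that the first may fail. This raises a basic question. If the absence of a legacy effect is all that we know about how treatment acts, how much data does it take to learn the effect of sustained treatment?

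Earlier work on long follow-up takes other routes. \citet{kim21} replace sustained regimes by incremental interventions. \citet{kallus22} avoid exponential cost under a Markov assumption, and \citet{hu23} obtain polynomial minimax rates for average rewards when a hidden state mixes. Among lower bounds, the closest are those of \citet{jajoo26} and \citet{luo26}, who prove exponential hardness of off-policy evaluation under history-dependent assignment. In their constructions, actions alter a hidden state on which the later outcome depends. That is a legacy effect, so these bounds do not settle the question.

In this work, we answer the question on the exponential scale. Let $\tau$ be the length of follow-up. We assume hazards of order at most $1/\tau$, no unmeasured confounding, and known refill intensities in a compact set of positive values. Theorem~\ref{main} shows that the threshold for uniformly consistent estimation is $e^{\gamma\tau}$ patients. For one treatment with supply length $w$ and refill intensity in $[\lambda_-,\lambda_+]$, where $\lambda_-<\lambda_+$,
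\begin{equation}\label{single}
\gamma=\frac{q\log(q/\lambda_-)-q+\lambda_-}{1+wq},
\qquad q=\frac{\lambda_+-\lambda_-}{\log\lambda_+-\log\lambda_-}.
\end{equation}
The numerator is the \citet{chernoff52} information per unit time between Poisson processes with rates $\lambda_-$ and $\lambda_+$. The same threshold applies to never treating and to always treating, although the latter regime has probability zero.

The upper bound combines three known tools: continuous-time weighting \citep{roysland11}, the Kullback--Leibler rule for the cost of importance sampling \citep{chatterjee18}, and polynomial extrapolation in the treated fraction, which \citet{cortez22} used for network interference. Our main contribution is the proof that no estimator has a smaller exponent. Selective survival is known to distort hazard ratios \citep{hernan10,aalen15}. We show that, combined with time-dependent confounding, it can erase all but an exponentially small trace of the composition of the original cohort. For a single treatment, this can happen even when the individual hazard ratio is a known constant different from one.

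\section{Notation, model, and assumptions}
\subsection{Revisit of ctSFTM}
Let $T$ be the failure time, $A_t$ the treatment and $L_t$ the covariates at time $t$. For binary treatment, the ctSFTM states that the untreated failure time $U$ satisfies
\begin{equation}\label{sftm}
U\sim\int_0^T\exp\big[\{\psi_1+\psi_2^{\intercal}g(L_t)\}A_t\big]\dd t ,
\end{equation}
where $\sim$ denotes equality in distribution given the history. If $\psi_2=0$, sustained treatment rescales the whole survival curve by $e^{-\psi_1}$ in time. Brief interruptions are then informative about sustained treatment because one parameter governs both. We do not assume (\ref{sftm}).

\subsection{The proposed model}
We observe $n$ independent and identically distributed patients on $[0,\tau]$. Censoring before $\tau$ is deferred to Section~\ref{censoring}. There are $J\geq1$ treatments, and one dispensation of treatment $k$ covers $w_k>0$ units of time. Let $A_t\in\{0,1,\dots,J\}$ be the treatment in use, with $0$ meaning none. Time is measured from the end of the initial supply, so $A_0=0$.

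The process $N_k$ counts dispensations of treatment $k$. It can jump only when $Y(t)=\one(T\geq t,A_{t-}=0)$ equals one, and a jump at $t$ sets $A=k$ on $[t,t+w_k)$. Patients may therefore switch treatment at any refill. The covariate process $L$ is c\`adl\`ag with values in $\mathbb R^p$. No two of $N_1,\dots,N_J$ and the failure process jump together.

Let $\mathcal F_t$ be the observed history. Each patient also has an unobserved variable $Z$, which may be an entire trajectory of underlying health. Put $\mathcal G_t=\sigma(Z)\vee\mathcal F_t$. We fix a compact set $\mathcal C\subset(0,\infty)^J$ and a number $\Lambda>0$.

\begin{assumption}\label{nuc}
\textnormal{\textbf{(No Unmeasured Confounding)}}
The $\mathcal G_t$-intensity of $N_k$ is $Y(t)\lambda_k(t)$, where $\lambda(t)=(\lambda_1(t),\dots,\lambda_J(t))$ is $\mathcal F_t$-predictable and takes values in $\mathcal C$.
\end{assumption}

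The intensity may depend on the current gap time, on all earlier gaps and on the whole covariate history. We take it as known and include its path in each patient's record. No independence between a patient's gaps is required.

\begin{assumption}\label{legacy}
\textnormal{\textbf{(No Legacy Effect)}}
The $\mathcal G_t$-intensity of failure is $\one(T\geq t)\alpha_{A_{t-}}(t,Z)$, for measurable functions $\alpha_0,\dots,\alpha_J$ with values in $[0,\Lambda/\tau]$.
\end{assumption}

Each patient thus has one hazard curve for each treatment, and current treatment selects among them. Covariates may carry information about $Z$ and may respond to past treatment in any way.

A \emph{plan} is a measurable function $a:[0,\tau]\to\{0,\dots,J\}$. Reading Assumption~\ref{legacy} causally, survival under the plan is
\[
S_a=\E\exp\Big\{-\int_0^\tau\alpha_{a(t)}(t,Z)\dd t\Big\}.
\]
We write $S_k$ for the constant plan $a\equiv k$, so $S_k-S_0$ is the effect of sustained treatment $k$. Let $\mathcal A_\tau$ be the set of piecewise constant plans with at most $\sqrt\tau$ changes. Let $\mathcal M_\tau$ be the class of all laws $P$, together with their hazard functions, that satisfy both assumptions. The minimax risk is
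\[
R(n,\tau,a)=\inf_{\widehat S}\sup_{P\in\mathcal M_\tau}\E_P|\widehat S-S_a(P)|.
\]

\begin{remark}
\textnormal{\textbf{(Many Refills)}}
We let $\tau\to\infty$ with $w=(w_1,\dots,w_J)$, $\mathcal C$ and $\Lambda$ fixed. The number of refills then grows while survival stays at least $e^{-\Lambda}$. Equivalently, follow-up is fixed, hazards are bounded and the refill cycle shortens.
\end{remark}

\begin{remark}
\textnormal{\textbf{(Relation to ctSFTM)}}
Neither model contains the other. Under (\ref{sftm}), past treatment moves the patient along the baseline time scale and can change later hazards. Assumption~\ref{legacy} excludes this, but allows the effect to vary freely over time and between patients. Both models allow the hazard $Ze^{\psi_1A_t}$ with a suitably bounded scalar frailty $Z$.
\end{remark}

\section{Estimation}
For a nonnegative vector $\mu$, write $|\mu|=\sum_k\mu_k$. Define
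\begin{equation}\label{gamma}
D(\mu,\lambda)=\sum_{k=1}^J\Big(\mu_k\log\frac{\mu_k}{\lambda_k}-\mu_k+\lambda_k\Big),
\qquad
\gamma=\min_{\mu\in[0,\infty)^J}\ \max_{\lambda\in\mathcal C}\ \frac{D(\mu,\lambda)}{1+w^{\intercal}\mu}.
\end{equation}
Lemma~\ref{exponent} shows that there is a unique minimizer $q$, that its coordinates are positive, and that $\gamma>0$ unless $\mathcal C$ is a single point. It also derives (\ref{single}).

\begin{theorem}\label{main}
Under Assumptions~\ref{nuc} and \ref{legacy}, the following hold as $\tau\to\infty$.
\begin{enumerate}
\item[(i)] If $r>\gamma$ and $n\geq e^{r\tau}$, then $\sup_{a\in\mathcal A_\tau}R(n,\tau,a)\leq\tau^{-1/2+o(1)}$.
\item[(ii)] If $0\leq r<\gamma$ and $n\leq e^{r\tau}$, then $\liminf_{\tau\to\infty}\inf_aR(n,\tau,a)>0$, where the infimum is over all plans.
\end{enumerate}
\end{theorem}

The proof is in Supplementary material~\ref{pmain}. The ratio in (\ref{gamma}) is the information per unit time needed to reweight the data to a world in which refills occur at the constant intensity $\mu$. The theorem says that every plan in $\mathcal A_\tau$ has the exponent of the cheapest such reweighting.

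For example, take a single drug with a 30-day supply. If the daily refill intensity ranges from $1/10$ to $1/5$, then $\gamma\approx0.59$ per year. If it ranges from $1/30$ to $1/3$, then $\gamma\approx6.0$ per year. These are growth rates, and they omit subexponential factors in the sample size.

We now construct the estimator. Refills at constant intensity $q$ give the long-run fractions of time $x_0^*=1/(1+w^{\intercal}q)$ and $x_k^*=w_kq_kx_0^*$. We move these fractions a proportion $z\in[0,1)$ of the way toward the plan, and find the corresponding intensities:
\begin{equation}\label{path}
x_k^z(t)=(1-z)x_k^*+z\one\{a(t)=k\}\quad(0\leq k\leq J),
\qquad
\mu_k^z(t)=\frac{x_k^z(t)}{w_kx_0^z(t)}\quad(1\leq k\leq J).
\end{equation}
With $\mathbb P_n$ denoting the sample average, define
\begin{align}
W_z&=\exp\Big[\sum_{k=1}^J\int_0^\tau\log\frac{\mu_k^z(t)}{\lambda_k(t)}\dd N_k(t)-\int_0^\tau Y(t)\{|\mu^z(t)|-|\lambda(t)|\}\dd t\Big],\label{weight}\\
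\widehat F(z)&=\mathbb P_n\{\one(T>\tau)\min(W_z,n/\tau)\}.\label{fhat}
\end{align}
We evaluate $\widehat F$ only near $z=0$, where weighting is cheapest, and extrapolate to $z=1$. For $\zeta\in(0,1/2]$ and an integer $d\geq1$, let
\begin{equation}\label{estimator}
\widehat S_a=\sum_{j=0}^d\omega_j\widehat F(z_j),\qquad z_j=\frac{j\zeta}{d},\qquad\omega_j=\prod_{i\neq j}\frac{1-z_i}{z_j-z_i}.
\end{equation}

\begin{theorem}\label{upper}
For every $r>\gamma$ there are $\zeta\in(0,1/2]$ and $C<\infty$, depending only on $(r,w,\mathcal C,\Lambda)$, such that for all $\tau\geq1$, $d\geq1$, $n\geq e^{r\tau}$ and $a\in\mathcal A_\tau$,
\[
\sup_{P\in\mathcal M_\tau}\E_P|\widehat S_a-S_a|\leq\frac{\Lambda^{d+1}}{(d+1)!}+\frac{C(2e/\zeta)^d}{\sqrt\tau}.
\]
\end{theorem}

The proof is in Supplementary material~\ref{pupper}. The estimator uses no model for the covariates or the outcome, and it ignores the exact failure times. The next theorem shows that its exponent nevertheless cannot be improved.

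\begin{theorem}\label{lower}
Let $0\leq r<\gamma$, and choose any one of the properties (a)--(c) below. There is $\varepsilon_0>0$ such that, for all large $\tau$, the class $\mathcal M_\tau$ contains laws $P^0,P^+,P^-$ with that property and with the following features. They have the same refill intensity function. Under $P^0$, the covariate consists of independent draws that are independent of $Z$. The distributions of one patient's observed record under $P^\pm$ and $P^0$ are within $e^{-r\tau}$ in total variation.
\begin{enumerate}
\item[(a)] $S_a(P^+)-S_a(P^0)\geq\varepsilon_0$ for every plan $a$.
\item[(b)] For every $k\geq1$, the effect $S_k-S_0$ is zero under $P^0$, at least $\varepsilon_0$ under $P^+$, and at most $-\varepsilon_0$ under $P^-$.
\item[(c)] For $J=1$ and a prescribed $\psi\neq0$, all three laws satisfy $\alpha_1=e^\psi\alpha_0$. In addition, (a) holds, and the values of $S_1-S_0$ under $P^+$ and $P^0$ differ by at least $\varepsilon_0$.
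\end{enumerate}
\end{theorem}

The proof, in Supplementary material~\ref{plower}, uses two latent types of patient. The covariate predicts short-term risk in opposite directions for the two types. Because refills follow the covariate, one type is treated at slightly better moments, and its share among the survivors rises. The mechanism stops when that share is exactly one half. From then on the data are those of a cohort that began evenly divided. Under a plan fixed in advance, this selection does not occur. We show that the probability of failing to reach one half can be made to decay at any exponential rate below $\gamma$.

\begin{remark}
\textnormal{\textbf{(Constant Effects)}}
By (c), a known constant hazard ratio different from one does not lower the threshold for a single treatment. Thus the two properties emphasized by \citet{wang24}, when read on the hazard scale, cannot replace the accelerated-time form of (\ref{sftm}) for estimating absolute risks.
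\end{remark}

\begin{remark}
\textnormal{\textbf{(Instruments)}}
\citet{wang24} mention instruments as a source of finite-sample bias. Under $P^0$ the covariate is an instrument, and adjusting for it is unnecessary. Below the threshold, $P^0$ cannot be distinguished from $P^\pm$. Screening out covariates that look like instruments therefore cannot remove the exponential cost over $\mathcal M_\tau$.
\end{remark}

The effect need not end instantly. Fix $\ell>0$, and let $A^{(t)}=(A_{(t-u)-})_{0\leq u\leq\ell}$ be the recent treatment path, with $A=0$ before time zero by convention.

\begin{assumption}\label{washout}
\textnormal{\textbf{(Short-Lived Legacy Effect)}}
The $\mathcal G_t$-intensity of failure is $\one(T\geq t)\alpha(t,Z,A^{(t)})$, with $0\leq\alpha\leq\Lambda/\tau$. For some probability measure $\nu$ on $[0,\ell]$ and all paths $b,b'$,
\[
|\alpha(t,Z,b)-\alpha(t,Z,b')|\leq(\Lambda/\tau)\,\nu\{u:b(u)\neq b'(u)\}.
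\]
\end{assumption}

Assumption~\ref{legacy} is the case in which $\nu$ is a point mass at zero. Survival $S_a$ is now defined by substituting the plan for $A$ in this hazard.

\begin{theorem}\label{wash}
Replace Assumption~\ref{legacy} by Assumption~\ref{washout}, and let $k\in\{0,\dots,J\}$. The minimax risk for $S_k$ tends to zero if $n\geq e^{r\tau}$ with $r>\gamma$. It stays bounded away from zero if $n\leq e^{r\tau}$ with $0\leq r<\gamma$.
\end{theorem}

The proof is in Supplementary material~\ref{pwash}.

\section{Censoring}\label{censoring}
Let $X$ be the minimum of the failure and censoring times. The filtrations now include censoring, and Assumptions~\ref{nuc} and \ref{legacy} are imposed with $X$ in place of $T$ in the at-risk indicators.

\begin{assumption}\label{cens}
\textnormal{\textbf{(Ignorable Censoring)}}
Censoring has $\mathcal G_t$-intensity $\one(X\geq t)\lambda_C(t)$ and never coincides with a refill or a failure. The process $\lambda_C$ is known and $\mathcal F_t$-predictable, and $\int_0^\tau\lambda_C(t)\dd t\leq\Lambda_C$ for a fixed constant $\Lambda_C$.
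\end{assumption}

As in \citet{yang20} and \citet{wang24}, we weight by the inverse probability of remaining uncensored:
\begin{equation}\label{ipcw}
\widehat F(z)=\mathbb P_n\Big[\one(X>\tau)\exp\Big\{\int_0^\tau\lambda_C(t)\dd t\Big\}\min(W_z,n/\tau)\Big].
\end{equation}

\begin{theorem}\label{censored}
Under Assumptions~\ref{nuc}, \ref{legacy} and \ref{cens}, Theorems~\ref{main} and \ref{upper} hold with (\ref{ipcw}) in place of (\ref{fhat}), and with $C$ depending also on $\Lambda_C$. For large $\tau$, the bound in Theorem~\ref{upper} remains valid if $\lambda$ and $\lambda_C$ are replaced by estimates whose errors are almost surely at most $\tau^{-3/2}$, uniformly over times and sampled patients.
\end{theorem}

The proof is in Supplementary material~\ref{pcens}. When $n$ is of order $e^{r\tau}$, the required accuracy is of order $(\log n)^{-3/2}$. The procedure is as follows.

\noindent\textbf{Step 1.} Compute $q$ from (\ref{gamma}), and the intensities $\mu^{z_j}$ from (\ref{path}).

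\noindent\textbf{Step 2.} Compute the weights (\ref{weight}) and the averages (\ref{ipcw}). The integrals include each patient's last, unfinished gap.

\noindent\textbf{Step 3.} Combine the averages by (\ref{estimator}), with $d=\lceil\log\tau/\log\log\tau\rceil$.

\section{Discussion}
Under Assumptions~\ref{nuc} and \ref{legacy}, intermittent treatment can reveal the effect of a sustained regime that nobody follows. The worst-case sample size has exponent $\gamma$, which is positive whenever the refill intensity is allowed to vary.

The result is asymptotic and concerns the worst case. It does not determine subexponential factors or the behavior at $r=\gamma$, and the separation $\varepsilon_0$ in our construction shrinks as $r$ approaches $\gamma$. The least favorable laws have hazards that vary within a refill cycle and a covariate mechanism with long memory, so excluding either feature may lower the cost. We have not treated gaps with an atom at zero, or plans that respond to covariates.

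\clearpage
\appendix
\numberwithin{equation}{section}
\noindent{\large\bf Supplementary material}

\medskip
\noindent Throughout, $\tau\geq1$, and $w_{\min}$ and $w_{\max}$ are the smallest and largest supply lengths. Constants denoted by $C$ may change from line to line. They never depend on $n$, $\tau$, $d$, the plan or the law.

\section{Three lemmas}
\begin{lemma}\label{exponent}
The minimum in (\ref{gamma}) is attained at a unique $q$, and $q\in(0,\infty)^J$. We have $\gamma=0$ if and only if $\mathcal C$ is a single point. There are $\lambda^1,\dots,\lambda^M\in\mathcal C$ and positive numbers $s_1,\dots,s_M$ with sum one such that, with $b_{lk}=\log(\lambda_k^l/q_k)+\gamma w_k$,
\begin{equation}\label{kkt}
\sum_ls_lb_{lk}=0\quad(1\leq k\leq J),\qquad\sum_ls_l|\lambda^l|=|q|+\gamma.
\end{equation}
For $J=1$ and $\mathcal C=[\lambda_-,\lambda_+]$ with $\lambda_-<\lambda_+$, formula (\ref{single}) holds.
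\end{lemma}

\noindent\textit{Proof.}
The function minimized in (\ref{gamma}) is continuous and tends to infinity with $|\mu|$, so it has a minimizer. Its minimizers are the zeros of the nonnegative function
\[
\Phi(\mu)=\max_{\lambda\in\mathcal C}D(\mu,\lambda)-\gamma(1+w^{\intercal}\mu).
\]
This function is $\sum_k\mu_k\log\mu_k$ plus a convex Lipschitz function. It is strictly convex, so the minimizer $q$ is unique. Since $u\log u$ has slope $-\infty$ at zero, every $q_k$ is positive. Also $D(q,\lambda)\geq0$ with equality only at $\lambda=q$, which gives the statement about $\gamma=0$.

The subdifferential of a maximum of convex functions over a compact index set, with jointly continuous values and gradients, is the convex hull of the active gradients \citep[Chapter VI]{hul93}. Since $0\in\partial\Phi(q)$, there are finitely many $\lambda^l$ and weights $s_l$ such that
\[
D(q,\lambda^l)=\gamma(1+w^{\intercal}q),\qquad\sum_ls_l\log(q_k/\lambda_k^l)=\gamma w_k.
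\]
The second equation is the first part of (\ref{kkt}). Averaging the first equation over $l$ gives $\gamma w^{\intercal}q-|q|+\sum_ls_l|\lambda^l|=\gamma+\gamma w^{\intercal}q$, which is the second part.

For $J=1$, convexity in $\lambda$ places the maximum at an endpoint. The derivative of $D(\mu,\lambda)/(1+w\mu)$ in $\mu$ has the sign of $\log(\mu/\lambda)+w(\mu-\lambda)$, which is the sign of $\mu-\lambda$. The minimum therefore occurs where $D(\mu,\lambda_-)=D(\mu,\lambda_+)$. Solving gives (\ref{single}). \hfill$\square$

\medskip
Let $A^z$ be the treatment process with deterministic refill intensities $\mu^z(t)$ and no failure. It starts without supply and is independent of $Z$.

\begin{lemma}\label{change}
For $P\in\mathcal M_\tau$, the formula $\mathrm dQ_z=W_z\dd P$ defines a probability measure. Under $Q_z$, the $\mathcal G_t$-intensity of $N_k$ is $Y(t)\mu_k^z(t)$, and $Z$ keeps its distribution. Given $Z$, treatment and failure are distributed as $A^z$ stopped at rate $\alpha_{A^z_{t-}}(t,Z)$.
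\end{lemma}

\noindent\textit{Proof.}
The weight is the value at $\tau$ of the stochastic exponential of
\[
\sum_k\int(\mu_k^z/\lambda_k-1)(\mathrm dN_k-Y\lambda_k\dd t).
\]
There are at most $\tau/w_{\min}+1$ refills, so this exponential is a bounded martingale that starts at one. Hence $\E(W_z\mid Z)=1$.

By Girsanov's theorem for counting processes \citep[Chapter VI]{bremaud81}, the change of measure multiplies the intensity of $N_k$ by $\mu_k^z/\lambda_k$ and leaves the failure intensity unchanged. The new intensities depend only on $Z$ and on the past of the refill and failure processes. Such intensities determine the conditional law of these processes given $Z$ \citep{jacod75}. \hfill$\square$

\begin{lemma}\label{average}
For $z\in[0,1/2]$, $a\in\mathcal A_\tau$ and measurable $f_0,\dots,f_J:[0,\tau]\to[0,1]$,
\[
\E\Big|\int_0^\tau\Big\{f_{A_t^z}(t)-\sum_{k=0}^Jx_k^z(t)f_k(t)\Big\}\dd t\Big|\leq C\sqrt\tau .
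\]
\end{lemma}

\noindent\textit{Proof.}
Current treatment and remaining supply form a Markov process. The values $\mu^z(t)$ lie in a fixed compact subset of $(0,\infty)^J$. From any state, the probability of no refill in the next $w_{\max}$ units of time is therefore bounded below by a positive constant. On that event the process ends without supply. By Doeblin's coupling argument, the laws at time $t$ from any two states at time $s$ are within $Ce^{-(t-s)/C}$ in total variation. Covariances of the integrand obey a bound of the same form, so the integral has variance at most $C\tau$.

On an interval where the plan is constant, the process has a stationary law. It puts mass $x_0^z$ on having no supply, and density $x_0^z\mu_k^z$ on remaining supplies in $(0,w_k]$ of treatment $k$. By (\ref{path}), it gives treatment $k$ probability $x_k^z$. Coupling with this law shows that each such interval contributes at most $C$ to the absolute value of the mean of the integral. There are at most $\sqrt\tau+1$ intervals. \hfill$\square$

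\section{Proof of Theorem \ref{upper}}\label{pupper}
Define
\[
H_*=\int_0^\tau\sum_{k=0}^Jx_k^*\alpha_k(t,Z)\dd t,\qquad
H_a=\int_0^\tau\alpha_{a(t)}(t,Z)\dd t,\qquad
G(z)=\E e^{-(1-z)H_*-zH_a}.
\]
Both $H_*$ and $H_a$ lie in $[0,\Lambda]$, and $G(1)=S_a$. Apply Lemma~\ref{change}, and then Lemma~\ref{average} conditionally on $Z$ with $f_k=\tau\alpha_k/\Lambda$. This gives
\begin{equation}\label{approx}
|Q_z(T>\tau)-G(z)|\leq C\tau^{-1/2}\qquad(0\leq z\leq1/2).
\end{equation}

We next bound the weight under $Q_z$. We have
\[
\log W_z=\int_0^\tau Y(t)D\{\mu^z(t),\lambda(t)\}\dd t+M_z,\qquad
M_z=\sum_k\int_0^\tau\log\frac{\mu_k^z}{\lambda_k}\,(\mathrm dN_k-Y\mu_k^z\dd t).
\]
The martingale isometry gives $\E_{Q_z}M_z^2\leq C\tau$. Since $\mu^0=q$ and $\max_{\lambda\in\mathcal C}D(q,\lambda)=\gamma/x_0^*$,
\[
0\leq D\{\mu^z(t),\lambda(t)\}\leq\gamma/x_0^*+Cz.
\]
Lemmas~\ref{change} and \ref{average}, with $x_0^z(t)\leq x_0^*+z$, also give
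\[
\E_{Q_z}\Big\{\int_0^\tau Y(t)\dd t-(x_0^*+z)\tau\Big\}_+\leq C\sqrt\tau .
\]
Consequently there is a constant $C_1>0$ such that
\[
\E_{Q_z}\{\log W_z-(\gamma+C_1z)\tau\}_+\leq C\sqrt\tau .
\]
Take $\zeta=\min\{1/2,(r-\gamma)/(2C_1)\}$. Since $\log(n/\tau)\geq r\tau-\log\tau$, Markov's inequality yields $Q_z(W_z>n/\tau)\leq C\tau^{-1/2}$ for $z\leq\zeta$ and large $\tau$. Increasing $C$ extends this to all $\tau\geq1$.

The mean of $\widehat F(z)$ differs from $Q_z(T>\tau)$ by at most $Q_z(W_z>n/\tau)$. Its variance is at most $n^{-1}(n/\tau)\E W_z=1/\tau$. Together with (\ref{approx}), this proves
\begin{equation}\label{node}
\E|\widehat F(z)-G(z)|\leq C\tau^{-1/2}\qquad(0\leq z\leq\zeta).
\end{equation}

Finally, $|G^{(d+1)}|\leq\Lambda^{d+1}$ on $[0,1]$. The remainder formula for Lagrange interpolation gives
\[
\Big|G(1)-\sum_j\omega_jG(z_j)\Big|\leq\frac{\Lambda^{d+1}}{(d+1)!}.
\]
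The coefficients satisfy
\[
\sum_j|\omega_j|\leq\Big(\frac d\zeta\Big)^d\sum_{j=0}^d\frac1{j!(d-j)!}=\frac{(2d/\zeta)^d}{d!}\leq(2e/\zeta)^d .
\]
Combining these bounds with (\ref{node}) completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{lower}}\label{plower}
Take $\lambda^l$, $s_l$ and $b_{lk}$ from Lemma~\ref{exponent}. Put
\[
B=\max\Big(1,\max_{l,k}|b_{lk}|\Big),\qquad\rho=\frac1{8B(J+1+1/w_{\min})}.
\]
Let $\delta\in(0,1/4)$ and $0<h<\min(1/2,w_{\min})$. Both will be chosen in Step 4, independently of $\tau$.

Put $m=\lfloor(1-\delta)\tau/h\rfloor$ and $t_1=mh$, and divide $[0,t_1)$ into $m$ slots of length $h$. Define $\phi(t)$ to be $1$ on the first $h^2$ units of each slot, $-1$ on the last $h^2$ units, and $0$ in between. Call a slot \emph{open} if the patient has no supply at its start. Call a refill \emph{central} if it occurs in an open slot at a time when $\phi=0$. Each slot contains at most one refill.

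\medskip\noindent\textbf{Step 1. Hazards before $t_1$.}
Let $Z=(\xi,\sigma_1,\dots,\sigma_m)$ have independent components. The type $\xi$ takes values $\pm1$, and each $\sigma_j$ is uniform on $\{-1,1\}^J$. Put $c=\min(1,\Lambda/2)$.

For (a) and (b), set $c_0=\dots=c_J=v=c$, and in slot $j$ let
\[
\alpha_0(t,Z)=c/\tau,\qquad\alpha_k(t,Z)=c\{1+\sigma_{jk}\phi(t)\}/\tau\quad(k\geq1).
\]
For (c), choose $c_1=e^\psi c_0$ with $\max(c_0,c_1)=c$, set $v=|c_1-c_0|$, and in slot $j$ let
\[
\alpha_k(t,Z)=c_k\{1+\operatorname{sign}(\psi)\sigma_{j1}\phi(t)\}/\tau\quad(k=0,1).
\]
In both cases $0<v\leq1$. The hazards lie in $[0,\Lambda/\tau]$ and do not involve $\xi$.

Since $\phi$ integrates to zero over a slot, the survival factor for slot $j$ along a given treatment path is, in both cases,
\begin{equation}\label{slot}
\exp\Big(-\frac1\tau\int_{\text{slot }j}c_{A_t}\dd t+\sum_{k=1}^J\sigma_{jk}u_{jk}\Big),
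\qquad u_{jk}=-\frac v\tau\int_{\text{slot }j}\phi(t)\one(A_t=k)\dd t .
\end{equation}
In an open slot, $u_{jk}=0$ unless treatment $k$ is dispensed in that slot. If it is dispensed, then $0\leq u_{jk}\leq vh^2/\tau$, with equality on the right for a central refill. Define
\[
\eta=\tanh(vh^2/\tau),\qquad\kappa=\delta\rho vh^2/2.
\]
Since $u/2\leq\tanh u\leq u$ on $[0,1]$,
\begin{equation}\label{sizes}
\eta\leq1/\tau,\qquad\kappa\leq1/8,\qquad\kappa/(\rho\eta)\leq\delta\tau .
\end{equation}

\medskip\noindent\textbf{Step 2. The covariate.}
At the start of slot $j$ we draw a value $L_j\in\{1,\dots,M\}$. The covariate keeps this value during the slot, and the refill intensity is $\lambda^{L_j}$. After $t_1$ the covariate equals $1$ and the intensity is $\lambda^1$.

The draws depend on numbers $p_j$ computed from the observed history. Start with $p_0=P(\xi=1)=1/2-\kappa$. Given $p_{j-1}\leq1/2$, define a matrix $\beta=\beta^{(j)}$ as follows. If slot $j$ is not open, $\beta=0$. If it is open,
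\[
\beta_{lk}=\begin{cases}
\min\{\rho b_{lk},\,(1/2-p_{j-1})/\eta\},&b_{lk}>0,\\
\theta_k\rho b_{lk},&b_{lk}\leq0,
\end{cases}
\]
where $\theta_k\in[0,1]$ is chosen so that $\sum_ls_l\beta_{lk}=0$. This is possible by (\ref{kkt}), because the positive entries of $\rho b$ have only been reduced.

Write $p_{j-1}(1)=p_{j-1}$ and $p_{j-1}(-1)=1-p_{j-1}$. Draw $L_j$ according to
\begin{equation}\label{draw}
P(L_j=l\mid Z,\text{history})=s_l\Big\{1+\frac{\xi\sum_k\beta_{lk}\sigma_{jk}}{p_{j-1}(\xi)}\Big\}.
\end{equation}
If the patient survives the slot, set
\begin{equation}\label{update}
p_j=p_{j-1}+\sum_k\beta_{L_jk}\tanh u_{jk}.
\end{equation}

At most one term of this sum is nonzero. The definition of $\beta$ ensures that $p_j\leq1/2$, and that the sequence stays at $1/2$ once it gets there. It changes only in slots with a refill, and then by at most $\rho B\eta$. By (\ref{sizes}),
\[
p_j\geq1/2-\kappa-\rho B\eta(\tau/w_{\min}+1)\geq1/4.
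\]
Also $|\sum_k\beta_{lk}\sigma_{jk}|\leq J\rho B\leq1/8$. Thus the probabilities (\ref{draw}) are positive, and they sum to one.

After $t_1$, let $\alpha_k(t,Z)=c_k^{\xi}/\tau$, with constants $c_k^{\pm1}\in[0,c]$ to be chosen in Step 5. This defines $P^+$. Define $P^-$ in the same way, but with $c_k^{-\xi}$ in place of $c_k^\xi$. Define $P^0$ like $P^+$, but starting from $p_0=P(\xi=1)=1/2$. Under $P^0$, every $\beta$ is zero, so the $L_j$ are independent draws from $s$, independent of $Z$. All three laws satisfy Assumptions~\ref{nuc} and \ref{legacy}, with the same refill intensity function.

\medskip\noindent\textbf{Step 3. The observed distributions.}
Let $\mathcal H_j$ be the observed history of the first $j$ slots. We claim that $p_j=P(\xi=1\mid\mathcal H_j)$ for patients who survive these slots.

Suppose this holds for $j-1$. The vector $\sigma_j$ has not yet been used, so it is independent of $(\xi,\mathcal H_{j-1})$. By (\ref{draw}),
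\begin{equation}\label{joint}
P(\xi=y,\sigma_j=\sigma,L_j=l\mid\mathcal H_{j-1})=2^{-J}s_l\Big\{p_{j-1}(y)+y\sum_k\beta_{lk}\sigma_k\Big\}.
\end{equation}
The likelihood of the refills in the slot does not involve $Z$. By (\ref{slot}), the survival factor involves $Z$ only through $e^{\sigma_j^{\intercal}u_j}$. Bayes' rule therefore gives
\[
P(\xi=1\mid\mathcal H_j)
=\frac{\sum_\sigma(p_{j-1}+\sum_k\beta_{L_jk}\sigma_k)e^{\sigma^{\intercal}u_j}}{\sum_\sigma e^{\sigma^{\intercal}u_j}}
=p_{j-1}+\sum_k\beta_{L_jk}\tanh u_{jk}.
\]
This is (\ref{update}), and the claim follows by induction.

Summing (\ref{joint}) over $y$ gives $2^{-J}s_l$. The evolution within a slot, including the time of any failure, depends only on $\sigma_j$, $L_j$ and the supply at its start. By induction, the observed record before $t_1$ has exactly the same distribution under all three laws.

From now on, $p_m$ denotes the function of the history obtained from $p_0=1/2-\kappa$. For a survivor with $p_m=1/2$, the rest of the record is an equal mixture over the two sets of later hazards under each of the three laws. Hence the total variation distances between the observed distributions satisfy
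\begin{equation}\label{tv}
\operatorname{TV}(P^\pm,P^0)\leq P^0(T>t_1,\ p_m<1/2).
\end{equation}

\medskip\noindent\textbf{Step 4. The probability of not reaching one half.}
Let $V_j=b_{L_jk}$ if slot $j$ has a central refill of treatment $k$. Let $V_j=-B$ if it has any other refill, and $V_j=0$ if it has none. Put $V=\sum_{j\leq m}V_j$.

On the event in (\ref{tv}), we have $p_j-p_{j-1}\geq\rho\eta V_j$ for every $j$. For a central refill with $b_{lk}>0$, we must have $\beta_{lk}=\rho b_{lk}$, since otherwise $p_j=1/2$. For a central refill with $b_{lk}\leq0$, we have $\beta_{lk}\geq\rho b_{lk}$. For any other refill, the change is at least $-\rho\eta B$. Summing gives $\kappa>\rho\eta V$, and so $V<\delta\tau$ by (\ref{sizes}).

Under $P^0$, the record is obtained by stopping at $T$ a process with independent $L_j\sim s$ and refill intensities $\lambda^{L_j}$. Let $\widetilde P$ be the law of the unstopped process. The right side of (\ref{tv}) is then at most $\widetilde P(V<\delta\tau)$.

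Let $n_{jk}$ be the number of refills of treatment $k$ in slot $j$, and define
\[
K_j=-V_j+\gamma\Big\{h\one(\text{slot $j$ is open})+\sum_kw_kn_{jk}\Big\}.
\]
In the rest of this step, constants depend only on $w$ and $\mathcal C$.

Consider an open slot with $L_j=l$. No refill has probability $1-h|\lambda^l|+O(h^2)$. A central refill of treatment $k$ has probability $h\lambda_k^l+O(h^2)$. Any other refill has probability $O(h^2)$. Since $\lambda_k^le^{-b_{lk}+\gamma w_k}=q_k$, equation (\ref{kkt}) gives
\[
\widetilde\E(e^{K_j}\mid\mathcal H_{j-1})
=e^{\gamma h}\Big\{1-h\sum_ls_l|\lambda^l|+h|q|+O(h^2)\Big\}\leq e^{Ch^2}.
\]

If the slot is not open and the supply ends within it, a refill has probability $O(h)$, so the conditional expectation is at most $e^{Ch}$. Such slots can be recognized at their start, and there are at most $\tau/w_{\min}$ of them. In all remaining slots, $K_j=0$. Dividing each factor $e^{K_j}$ by its conditional bound makes the running product a supermartingale. Therefore
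\[
\widetilde\E\exp\Big(\sum_{j\leq m}K_j\Big)\leq\exp(Ch^2m+Ch\tau/w_{\min})\leq e^{Ch\tau}.
\]

Every time before $t_1$ is covered by a supply, lies in an open slot, or lies in a slot where a supply ends. Thus $\sum_jK_j\geq-V+\gamma(t_1-h\tau/w_{\min})$. Markov's inequality and $t_1\geq(1-\delta)\tau-h$ now give
\[
\widetilde P(V<\delta\tau)\leq e^{\delta\tau}\,\widetilde\E e^{-V}\leq\exp\big[-\{\gamma-(1+\gamma)\delta-Ch\}\tau\big].
\]
Choose $\delta$ and $h$ so that the expression in braces is at least $r$. Then (\ref{tv}) is at most $e^{-r\tau}$. The number $\kappa>0$ is now fixed and does not depend on $\tau$.

\medskip\noindent\textbf{Step 5. Separation of the targets.}
For a plan $a$, put
\[
F_a=\E\exp\Big\{-\int_0^{t_1}\alpha_{a(t)}(t,Z)\dd t\Big\},\qquad
E_a^y=\exp\Big(-\frac1\tau\int_{t_1}^\tau c_{a(t)}^y\dd t\Big).
\]
The hazards before $t_1$ depend only on the $\sigma_j$, which are independent of $\xi$. Hence
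\begin{equation}\label{separation}
S_a(P^0)=\tfrac12F_a(E_a^{-1}+E_a^{+1}),\qquad
S_a(P^\pm)-S_a(P^0)=\pm\kappa F_a(E_a^{-1}-E_a^{+1}),
\end{equation}
where the superscripts $\pm1$ label the types. We always have $F_a\geq e^{-\Lambda}$. With $\pi=t_1/\tau\leq1-\delta$, a constant plan has $F_k=e^{-c_k\pi}$.

For (a) and (c), take $c_k^{-1}=0$ and $c_k^{+1}=c_k$. Then (\ref{separation}) gives, for every plan,
\[
S_a(P^+)-S_a(P^0)\geq\kappa e^{-\Lambda}\big(1-e^{-\delta\min_kc_k}\big).
\]
In case (c), $\alpha_1=e^\psi\alpha_0$ holds throughout follow-up. Moreover, $S_k(P^+)-S_k(P^0)=\kappa f(c_k)$, where $f(u)=e^{-u\pi}-e^{-u}$. For $0\leq u\leq1$,
\[
f'(u)=e^{-u\pi}\{e^{-u(1-\pi)}-\pi\}\geq e^{-1}(e^{-\delta}-1+\delta)>0.
\]
The two values of $S_1-S_0$ thus differ by at least $\kappa ve^{-1}(e^{-\delta}-1+\delta)$.

For (b), give type $-1$ the later hazard $c/\tau$ off treatment and zero on every treatment. Give type $+1$ the reverse. By (\ref{separation}), $S_k-S_0$ is zero under $P^0$ and equals $\pm2\kappa e^{-c\pi}\{1-e^{-c(1-\pi)}\}$ under $P^\pm$. Its absolute value is at least $2\kappa e^{-c}(1-e^{-c\delta})$. This completes the proof. \hfill$\square$

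\section{Proof of Theorem \ref{main}}\label{pmain}
For (i), take $d=\lceil\log\tau/\log\log\tau\rceil$ in Theorem~\ref{upper}. Then $\Lambda^{d+1}/(d+1)!=\tau^{-1+o(1)}$ and $(2e/\zeta)^d=\tau^{o(1)}$.

For (ii), apply Theorem~\ref{lower}(a) with some $r'\in(r,\gamma)$. The samples under $P^+$ and $P^0$ are within $ne^{-r'\tau}$ in total variation. Integrating the triangle inequality against the minimum of their densities shows that every estimator satisfies
\[
\E_{P^+}|\widehat S-S_a(P^+)|+\E_{P^0}|\widehat S-S_a(P^0)|\geq\varepsilon_0(1-ne^{-r'\tau}).
\]
The right side tends to $\varepsilon_0$ and does not depend on $a$. \hfill$\square$

\section{Proof of Theorem \ref{wash}}\label{pwash}
The class contains $\mathcal M_\tau$, so the lower bound follows from Theorem~\ref{main}.

For the upper bound, take the plan $a\equiv k$ and fix $\varepsilon\in(0,1/2)$. The intensities $\mu^z$ are now constant in time. Let $\Pi_z$ be the law of a treatment window of length $\ell$ under the stationary process described in Lemma~\ref{average}. Redefine
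\[
G(z)=\E\exp\Big\{-\int_0^\tau\!\!\int\alpha(t,Z,b)\,\Pi_z(\mathrm db)\dd t\Big\}.
\]

Lemma~\ref{change} holds for the new hazard with the same proof. The coupling in Lemma~\ref{average} shows that the law of the window at time $t$ approaches $\Pi_z$ exponentially fast. It also shows that bounded functions of two windows have exponentially decaying covariance. Hence (\ref{approx}) holds for this $G$. The bounds on the weights are unchanged, so (\ref{node}) holds as well.

Under $\Pi_z$, each coordinate of the window differs from $k$ with probability at most $1-z$. Assumption~\ref{washout} therefore gives
\begin{equation}\label{near}
|G(1-\varepsilon)-S_k|\leq\Lambda\varepsilon+\Lambda\ell/\tau .
\end{equation}

Let $n_i$ be the number of supplies of treatment $i$ that meet the window, and let $t_0$ be its untreated time. Both are bounded. The stationary law and the counting process likelihood give
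\[
\frac{\mathrm d\Pi_z}{\mathrm d\Pi_0}=\frac{x_0^z}{x_0^*}\prod_{i=1}^J\Big(\frac{\mu_i^z}{q_i}\Big)^{n_i}\exp\Big\{-t_0\sum_{i=1}^J(\mu_i^z-q_i)\Big\}.
\]
This expression is holomorphic and uniformly bounded on a connected complex neighborhood $\Omega$ of $[0,1-\varepsilon]$, because $x_0^z$ does not vanish on that interval. Thus $G$ belongs to the class $\mathcal B$ of holomorphic functions on $\Omega$ bounded by some constant $C_\varepsilon$. Neither $\Omega$ nor $C_\varepsilon$ depends on $\tau$ or on the law.

There are finitely many nodes in $[0,\zeta]$ and a number $\varepsilon'>0$ such that any two members of $\mathcal B$ within $2\varepsilon'$ at the nodes are within $\varepsilon$ at $1-\varepsilon$. Otherwise, take increasing sets of nodes with dense union and let $\varepsilon'\to0$. Montel's theorem gives a holomorphic limit of differences that vanishes on $[0,\zeta]$ but not at $1-\varepsilon$. This contradicts the identity theorem.

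Fix a sequence that is dense in $\mathcal B$ under locally uniform convergence. Select its first member within $\varepsilon'$ of $\widehat F$ at all nodes. Report the real part of its value at $1-\varepsilon$, truncated to $[0,1]$, and report zero if there is no such member.

By (\ref{node}), $G$ is within $\varepsilon'/2$ of $\widehat F$ at all nodes with probability tending to one, uniformly over the class. On that event a member is selected, and the report is within $\varepsilon$ of $G(1-\varepsilon)$. By (\ref{near}), the limit superior of the minimax risk is at most $(1+\Lambda)\varepsilon$. Since $\varepsilon$ is arbitrary, the risk tends to zero. \hfill$\square$

\section{Proof of Theorem \ref{censored}}\label{pcens}
The lower bound holds because $\lambda_C=0$ is allowed. For the upper bound, put
\[
W_C=\one(\text{no censoring is observed by }\tau)\exp\Big\{\int_0^{X\wedge\tau}\lambda_C(t)\dd t\Big\}.
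\]
This is the stochastic exponential of minus the censoring martingale, and it is at most $e^{\Lambda_C}$. As in Lemma~\ref{change}, the density $W_zW_C$ sets the censoring intensity to zero and the refill intensities to $Y\mu_k^z$. It preserves the failure intensity and the distribution of $Z$.

Use this measure as $Q_z$ in Supplementary material~\ref{pupper}. The bias bounds are unchanged. The variance of (\ref{ipcw}) is at most
\[
n^{-1}e^{\Lambda_C}(n/\tau)\E(W_zW_C)=e^{\Lambda_C}/\tau .
\]
This proves (\ref{node}), and the upper bounds follow as before.

Now suppose the intensities are estimated with error at most $\tau^{-3/2}$. There are at most $\tau/w_{\min}+1$ refills, and the coordinates of $\mathcal C$ are bounded away from zero. For large $\tau$, both $\log W_z$ and $\int_0^\tau\lambda_C\dd t$ therefore change by at most $C\tau^{-1/2}$. Each summand of (\ref{ipcw}) changes by a factor between $e^{-C/\sqrt\tau}$ and $e^{C/\sqrt\tau}$. The summands are nonnegative and $\E\widehat F(z)\leq1$, so (\ref{node}) remains valid. \hfill$\square$

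\begin{thebibliography}{99}
\bibitem[Aalen et al.(2015)]{aalen15} Aalen, O. O., Cook, R. J., and R{\o}ysland, K. (2015). Does Cox analysis of a randomized survival study yield a causal treatment effect? \emph{Lifetime Data Analysis}, 21:579--593.

\bibitem[Br\'emaud(1981)]{bremaud81} Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.

\bibitem[Chatterjee and Diaconis(2018)]{chatterjee18} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28:1099--1135.

\bibitem[Chernoff(1952)]{chernoff52} Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507.

\bibitem[Cortez et al.(2022)]{cortez22} Cortez, M., Eichhorn, M., and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. \emph{Advances in Neural Information Processing Systems}, 35.

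\bibitem[Hern\'an(2010)]{hernan10} Hern\'an, M. A. (2010). The hazards of hazard ratios. \emph{Epidemiology}, 21:13--15.

\bibitem[Hiriart-Urruty and Lemar\'echal(1993)]{hul93} Hiriart-Urruty, J.-B. and Lemar\'echal, C. (1993). \emph{Convex Analysis and Minimization Algorithms I}. Springer.

\bibitem[Hu and Wager(2023)]{hu23} Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 51:1561--1585.

\bibitem[Jacod(1975)]{jacod75} Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 31:235--253.

\bibitem[Jajoo(2026)]{jajoo26} Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

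\bibitem[Kallus and Uehara(2022)]{kallus22} Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 70:3282--3302.

\bibitem[Kim et al.(2021)]{kim21} Kim, K., Kennedy, E. H., and Naimi, A. I. (2021). Incremental intervention effects in studies with dropout and many timepoints. \emph{Journal of Causal Inference}, 9:302--344.

\bibitem[Luo et al.(2026)]{luo26} Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y., and Chen, C. (2026). Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

\bibitem[Robins(1986)]{robins86} Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling}, 7:1393--1512.

\bibitem[Robins(1992)]{robins92} Robins, J. M. (1992). Estimation of the time-dependent accelerated failure time model in the presence of confounding factors. \emph{Biometrika}, 79:321--334.

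\bibitem[Robins et al.(2000)]{robins00} Robins, J. M., Hern\'an, M. A., and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology}, 11:550--560.

\bibitem[R{\o}ysland(2011)]{roysland11} R{\o}ysland, K. (2011). A martingale approach to continuous-time marginal structural models. \emph{Bernoulli}, 17:895--915.

\bibitem[Wang et al.(2024)]{wang24} Wang, G., Liu, S., and Yang, S. (2024). Continuous-time structural failure time model for intermittent treatment. arXiv preprint.

\bibitem[Yang et al.(2020)]{yang20} Yang, S., Pieper, K., and Cools, F. (2020). Semiparametric estimation of structural failure time models in continuous-time processes. \emph{Biometrika}, 107:123--136.
\end{thebibliography}
\end{document}
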